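# Alternating Direction Methods in Arbitrary Norms: the Exact Dimension-Free Complexity and the UMD Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $O(1/t)$ convergence rate of the linearized alternating direction method of multipliers (ADMM) is usually proved in Euclidean norms, with a quadratic proximal term whose size is dictated by a constraint matrix $B$. We determine what the best regularization achieves when the norms and the proximal terms are arbitrary. We consider deterministic methods that work on the two objective functions in $T$ alternating rounds and solve a bounded number of convex subproblems in each round; computations involving neither function are not counted. For every $T\ge2$ and $1<p<\infty$, the minimax error, taken in the worst case over $\ell_p$-sums of copies of $B$, equals the least norm in an explicit family of martingale transforms. Multiplied by $T$, it converges to the unconditional martingale difference (UMD) constant of $B$. For the constraint $x=y$ in $\ell_p$, this is Burkholder's constant $\max\{p-1,1/(p-1)\}$. The optimal scheme uses subproblems containing one objective function and its conjugate. We also give a prediction-correction scheme with ordinary subproblems and a larger constant. As a consequence, a Banach space is UMD if and only if alternating methods have a uniform $O(1/T)$ rate on the $\ell_p$-sums of its finite-dimensional subspaces.

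**Keywords:** Convex programming, alternating direction method of multipliers, proximal regularization, lower complexity bound, martingale transform, UMD space

## 1 Introduction

We study the two-block convex model

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b\}, \tag{1.1}$$

where $A\in\Re^{m\times n_1}$, $0\ne B\in\Re^{m\times n_2}$ and $b\in\Re^m$. The functions $\theta_1,\theta_2$ are closed, proper and convex, so they may include constraint sets. We assume that the Lagrangian function $\theta_1(x)+\theta_2(y)-\lambda^T(Ax+By-b)$ has a saddle point $(x^*,y^*,\lambda^*)$.

The ADMM [9] treats $\theta_1$ and $\theta_2$ in turn. If $\mathcal L_\beta$ is the augmented Lagrangian function with penalty parameter $\beta$, its proximal version reads

$$\begin{cases}
x^{k+1}=\arg\min_x\mathcal L_\beta(x,y^k,\lambda^k),\\
y^{k+1}=\arg\min_y\{\mathcal L_\beta(x^{k+1},y,\lambda^k)+\frac12(y-y^k)^TD(y-y^k)\},\\
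\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b).
\end{cases} \tag{1.2}$$

The choice $D=rI-\beta B^TB$ gives the linearized ADMM, which has an ergodic $O(1/t)$ rate when $r\ge\beta\|B^TB\|$; see [12]. The constant in this rate grows with $r$. He, Ma and Yuan [10] therefore asked how little regularization is needed. They showed that $D$ may be indefinite: $r>0.8\,\beta\|B^TB\|$ suffices. The sharp factor for (1.2) is $0.75$ [11].

This question is not tied to the recursion (1.2), to quadratic terms or to Euclidean norms. Indeed, $r\ge\beta\|B^TB\|$ says exactly that

$$\Phi(y,\lambda)\pm\lambda^TBy\quad\text{are both convex} \tag{1.3}$$

for $\Phi(y,\lambda)=\frac r2\|y\|_2^2+\frac1{2\beta}\|\lambda\|_2^2$. The task of the regularization is thus to dominate an indefinite bilinear form. In many applications the solution and the residual are naturally measured in other norms, and converting to Euclidean norms can cost a power of the dimension. We therefore ask two questions. What is the best accuracy that any proximal regularization can deliver in given norms? For which norms does the $O(1/t)$ rate hold independently of the dimension?

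Let $Y=(\Re^{n_2},\|\cdot\|)$ and $Z=(\Re^m,\|\cdot\|)$ carry arbitrary norms, and let $\|\cdot\|_*$ denote a dual norm. Write $u=(x,y)$ and $\theta(u)=\theta_1(x)+\theta_2(y)$. We use the normalization and the error measure

$$\|y^*\|\le1,\qquad\|\lambda^*\|_*\le\tfrac12,\qquad \operatorname{Err}(u)=\theta(u)-\theta(u^*)+\|Ax+By-b\|. \tag{1.4}$$

By the saddle point inequality, $\operatorname{Err}(u)$ bounds both $|\theta(u)-\theta(u^*)|$ and half the norm of the residual. If the two radii are $R$ and $\rho/2$, and the residual has weight $\rho$, all our bounds are multiplied by $R\rho$.

Fix $1<p<\infty$. Let $B_M=\operatorname{diag}(B,\dots,B)$ act from the $\ell_p$-sum $\ell_p^M(Y)$ to $\ell_p^M(Z)$. For the constraint $x=B_My$, let $\mathcal E_{T,J}(B_M)$ be the minimax error of deterministic methods with $T$ alternating rounds and at most $J$ subproblems per round. Proximal terms may be arbitrary convex functions, chosen adaptively; Section 5 gives the precise model. Our main result is that, for all $T\ge2$ and $J\ge1$,

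$$\sup_M\mathcal E_{T,J}(B_M)=\tau_T(B)\le\frac{U_p(B)}{T-1},\qquad \lim_{T\to\infty}T\,\tau_T(B)=U_p(B). \tag{1.5}$$

Here $\tau_T(B)$ is the norm of an optimally weighted martingale transform and $U_p(B)$ is the UMD constant of $B$. The upper bound holds for every $A$ and $b$. We draw three conclusions.

* For the constraint $x=y$ in $\ell_p^M$, the optimal error uniformly in $M$ is asymptotic to $(p^*-1)/T$, where $p^*=\max\{p,p/(p-1)\}$. An explicit regularization attains it. For $p\ne2$, no function $\Phi_1(y)+\Phi_2(\lambda)$ satisfying (1.3) has dimension-free size.
* A Banach space is UMD exactly when the $O(1/t)$ rate holds uniformly on the $\ell_p$-sums of its finite-dimensional subspaces. In that case one ordinary subproblem per block and iteration suffices.
* Uniform convexity and uniform smoothness of the norm do not suffice for such a rate, whatever proximal terms are used.

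These statements count alternations. For general norms we do not claim that the optimal proximal terms are cheap to evaluate.

Let us relate these results to earlier work. Non-Euclidean methods with separate distances for the primal and dual variables appear in [5, 18, 24]. Sherman [22] showed that coupling these variables in the regularizer gives a logarithmic dependence on the dimension in $\ell_\infty$ problems; see also [7, 14]. Euclidean lower bounds of order $1/T$ are proved for several oracle models in [1, 19, 25]. More recently, [6] found the exact minimax Euclidean KKT residual for linear-span schemes based on the linearized ADMM mapping. The papers [2] and [16] study subgradient and matrix-vector oracles, respectively, in non-Euclidean geometries.

Martingale inequalities characterize the existence of regularizers in online learning [23], and UMD spaces appear in that setting in [8]. Kalton, Konyagin and Veselý [15] proved that a continuous quadratic form is a difference of continuous convex functions exactly when its operator is UMD. This is the functional-analytic fact behind (1.3). Our construction of convex functions from martingale inequalities follows Burkholder's method [3, 4]. The contribution here consists of the two splitting schemes and the matching lower bound.

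Section 2 introduces the martingale constants. Section 3 presents the alternating scheme, and Section 4 determines its regularization. The lower bound is proved in Section 5 and the asymptotic rate in Section 6. Section 7 treats ordinary subproblems and proves the characterization of UMD spaces. Section 8 concludes.

## 2 Preliminaries

Let $1/p+1/q=1$, and put

$$v=(y,\lambda),\qquad Q(v)=\lambda^TBy,\qquad N(v)=\frac1p\|y\|^p+\frac1q\|\lambda\|_*^q .$$

The conjugate of a function $h$ is $h^*$. We call $h$ *superlinear* if $h(v)/\|v\|\to\infty$ as $\|v\|\to\infty$. The conjugate of a real-valued, convex and superlinear function has the same three properties.

All martingales below are defined on finite probability spaces, and their first terms may be random. We write $\|y\|_{L_p}=(\mathbb E\|y\|^p)^{1/p}$. The *UMD constant* $U_p(B)$ is the least $U$ such that

$$\Big\|\sum_{k=1}^L\epsilon_kB(y_k-y_{k-1})\Big\|_{L_p}\le U\|y_L\|_{L_p} \tag{2.1}$$

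for all $L$, all $Y$-valued martingales $y_0,\dots,y_L$ and all signs $\epsilon_k=\pm1$. The customary requirement $y_0=0$ gives the same constant. To see this, multiply the martingale by an independent random sign, put $0$ in front of it, and average over the two signs attached to the new first difference.

We write $U_p(X)$ for the constant of the identity on a normed space $X$. A Banach space is *UMD* if this constant is finite; see [13]. Burkholder [3] proved that

$$U_p(\Re)=p^*-1. \tag{2.2}$$

By equivalence of norms, $U_p(B)$ is finite for every matrix $B$.

For $T\ge2$, let $\mathcal A_T$ be the set of weights $\alpha\in\Re_+^T$ with

$$\sum_{k\text{ odd}}\alpha_k=\sum_{k\text{ even}}\alpha_k=1 .$$

Set $s_k=\sum_{j\le k}(-1)^{j-1}\alpha_j$, so that $s_0=s_T=0$. Let $\nu(\alpha)$ be the least $\nu$ such that

$$\Big\|\sum_{k=1}^{T-1}s_kB(y_{k+1}-y_k)\Big\|_{L_p}\le\nu\|y_T\|_{L_p} \tag{2.3}$$

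for all martingales $y_1,\dots,y_T$. We define

$$\tau_T(B)=\min_{\alpha\in\mathcal A_T}\nu(\alpha). \tag{2.4}$$

Applying (2.1) and (2.3) to each component and adding $p$-th powers gives

$$U_p(B_M)=U_p(B),\qquad\tau_T(B_M)=\tau_T(B). \tag{2.5}$$

A martingale $v_k=(y_k,\lambda_k)$ is called *normalized* if its last term satisfies $\mathbb E\|y\|^p\le1$ and $\mathbb E\|\lambda\|_*^q\le1$.

**Lemma 2.1** *For a martingale $v_1,\dots,v_T$, let $m_k=\mathbb EQ(v_k)$. Then*

$$\Big|\sum_{k=1}^T(-1)^k\alpha_km_k\Big|\le\nu(\alpha)\,\mathbb EN(v_T),\qquad\forall\alpha\in\mathcal A_T. \tag{2.6}$$

*Moreover, the minimum in (2.4) is attained, and*

$$\tau_T(B)=\sup\Big\{\min_{k\text{ even}}m_k-\max_{k\text{ odd}}m_k\ \Big|\ (v_k)\text{ is normalized}\Big\}. \tag{2.7}$$

**Proof.** Write $\lambda$ for the terminal variable $\lambda_T$. The martingale property gives $m_k=\mathbb E\lambda^TBy_k$. Since $(-1)^k\alpha_k=s_{k-1}-s_k$, summation by parts yields

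$$\sum_{k=1}^T(-1)^k\alpha_km_k=\mathbb E\,\lambda^T\sum_{k=1}^{T-1}s_kB(y_{k+1}-y_k).$$

Hölder's and Young's inequalities now give (2.6).

Let $\mathcal M$ be the set of vectors $(m_1,\dots,m_T)$ generated by normalized martingales. Every terminal variable $\lambda$ generates a martingale by conditioning. Hence the duality of $L_p$ and $L_q$ gives

$$\nu(\alpha)=\sup_{\mathcal M}\sum_k(-1)^k\alpha_km_k .$$

The set $\mathcal M$ is bounded, so $\nu$ is continuous and attains its minimum. The set $\mathcal M$ is also convex, because we can choose between two martingales at random and reveal the choice at time $1$. The minimax theorem therefore allows us to exchange $\min_\alpha$ and $\sup_{\mathcal M}$. This gives (2.7). □

## 3 An alternating scheme with general proximal regularization

Fix $\alpha\in\mathcal A_T$. We replace the single function $\Phi$ in (1.3) by real-valued convex functions $h_0,\dots,h_T$ of $v$ that satisfy

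$$h_0\ge0,\qquad h_{k-1}\le h_k+(-1)^k\alpha_kQ,\quad k=1,\dots,T. \tag{3.1}$$

Thus the indefinite term $Q$ enters with alternating signs. Adding the same positive multiple of $N$ to all $h_k$ preserves (3.1) and makes them superlinear. In this section we assume that they are superlinear.

The state of the scheme is a vector $\xi^k\in\Re^{n_2}\times\Re^m$, with $\xi^0=0$. In an odd round we choose a pair $(x^k,\lambda^k)$ and set

$$c_k=\theta_1(x^k)+\theta_1^*(A^T\lambda^k)-b^T\lambda^k,\qquad \xi^k=\xi^{k-1}+\alpha_k(B^T\lambda^k,\ b-Ax^k). \tag{3.2a}$$

In an even round we choose a pair $(y^k,\mu^k)$ and set

$$c_k=\theta_2(y^k)+\theta_2^*(\mu^k),\qquad \xi^k=\xi^{k-1}-\alpha_k(\mu^k,\ By^k). \tag{3.2b}$$

The pair is found by minimizing $\alpha_kc_k+h_k^*(\xi^k)$. This is a convex problem that involves only one of the two objective functions. Given a tolerance $\delta>0$, we accept any pair with

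$$\alpha_kc_k+h_k^*(\xi^k)\le h_{k-1}^*(\xi^{k-1})+\delta. \tag{3.2c}$$

If $\alpha_k=0$, we skip the round and put $\xi^k=\xi^{k-1}$. Then (3.2c) follows from (3.1). The output is $\bar u=(\bar x,\bar y)$, where

$$\bar x=\sum_{k\text{ odd}}\alpha_kx^k,\qquad\bar y=\sum_{k\text{ even}}\alpha_ky^k. \tag{3.3}$$

**Lemma 3.1** *If $\alpha_k>0$, the infimum of the left-hand side of (3.2c) is at most $h_{k-1}^*(\xi^{k-1})$. Hence an acceptable pair always exists.*

**Proof.** Denote the pair by $w$, and write $c_k=c(w)$ and $\xi^k=\xi^{k-1}+\alpha_k\ell(w)$, where $\ell$ is affine. The function $c$ is closed and convex. It is proper because a saddle point exists. Since $h_k^*$ is real-valued, Fenchel's duality theorem [21, §31] gives

$$\inf_w\{\alpha_kc(w)+h_k^*(\xi^{k-1}+\alpha_k\ell(w))\}=\sup_v\{v^T\xi^{k-1}-h_k(v)+\alpha_kS(v)\}, \tag{3.4}$$

where $S(v)=\inf_w\{c(w)+v^T\ell(w)\}$.

For even $k$, the Fenchel–Young inequality gives

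$$S(v)=-\theta_2^*(B^T\lambda)-\theta_2(y)\le-Q(v).$$

For odd $k$, put $d(\lambda)=\theta_1^*(A^T\lambda)-b^T\lambda$. Then

$$S(v)=-d(\lambda)+\inf_{\lambda'}\{d(\lambda')+\lambda'^TBy\}\le Q(v).$$

Indeed, we may take $\lambda'=\lambda$ if $d(\lambda)$ is finite, and $S(v)=-\infty$ otherwise.

In both cases $h_k-\alpha_kS\ge h_k+(-1)^k\alpha_kQ\ge h_{k-1}$. The assertion follows from (3.4). □

**Theorem 3.1** *Let $\bar u$ be generated by (3.2) and (3.3). For every $u=(x,y)$ with $Ax+By=b$ and every $\lambda\in\Re^m$,*

$$\theta(\bar u)-\theta(u)-\lambda^T(A\bar x+B\bar y-b)\le h_T(y,\lambda)+T\delta. \tag{3.5}$$

**Proof.** Adding (3.2c) over $k$ and using $h_0^*(0)=-\inf h_0\le0$, we get

$$\sum_k\alpha_kc_k+h_T^*(\xi)\le T\delta, \tag{3.6}$$

where $\xi$ is the final state. Define the averages $\bar\lambda$ and $\bar\mu$ as in (3.3). Then $\xi=(B^T\bar\lambda-\bar\mu,\ b-A\bar x-B\bar y)$. By convexity and the Fenchel–Young inequality,

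$$\begin{aligned}\sum_k\alpha_kc_k&\ge\theta(\bar u)+\theta_1^*(A^T\bar\lambda)-b^T\bar\lambda+\theta_2^*(\bar\mu)\\
&\ge\theta(\bar u)-\theta(u)-y^T(B^T\bar\lambda-\bar\mu),\end{aligned}$$

and

$$h_T^*(\xi)\ge y^T(B^T\bar\lambda-\bar\mu)-\lambda^T(A\bar x+B\bar y-b)-h_T(y,\lambda).$$

Inserting these two estimates into (3.6) proves (3.5). □

## 4 How to determine the regularization

By Theorem 3.1, we should make $h_T$ as small as (3.1) permits.

### 4.1 The general case

**Lemma 4.1** *For every $\alpha\in\mathcal A_T$, there are real-valued convex functions that satisfy (3.1) with $h_T=\nu(\alpha)N$.*

**Proof.** Start from $h_T=\nu(\alpha)N$ and take convex envelopes backwards:

$$h_{k-1}(v)=\inf\big\{\mathbb E[h_k(v')+(-1)^k\alpha_kQ(v')]\ \big|\ \mathbb Ev'=v\big\}. \tag{4.1}$$

Here $v'$ ranges over finitely valued random vectors. The resulting functions are convex, with values in $[-\infty,\infty)$. The choice $v'=v$ gives the second condition in (3.1).

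Composing the steps (4.1), we see that $h_0(v)$ is the infimum of

$$\nu(\alpha)\,\mathbb EN(v_T)+\sum_{k=1}^T(-1)^k\alpha_k\mathbb EQ(v_k)$$

over martingales $v_1,\dots,v_T$ with mean $v$. Thus $h_0\ge0$ by (2.6). If some $h_k(v)$ were $-\infty$, the second condition in (3.1) would force $h_0(v)=-\infty$. Hence all the functions are real-valued. □

**Theorem 4.1** *Let $T\ge2$ and $\varepsilon>0$. The parameters of (3.2) can be chosen independently of $\theta_1,\theta_2,A,b$ so that*

$$\operatorname{Err}(\bar u)\le\tau_T(B)+\varepsilon\le\frac{U_p(B)}{T-1}+\varepsilon \tag{4.2}$$

*for every problem (1.1) that has a saddle point with $\|y^*\|\le1$.*

**Proof.** Take a minimizer $\alpha$ in (2.4), add $\frac\varepsilon2N$ to the functions of Lemma 4.1, and set $\delta=\varepsilon/(2T)$. In (3.5), take $u=u^*$ and maximize over $\|\lambda\|_*\le1$. Since $N(y^*,\lambda)\le1$, the first inequality follows.

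For the second, consider the weights

$$\alpha=\frac1{T-1}(1,2,\dots,2,1),\qquad\text{for which}\quad s_k=\frac{(-1)^{k-1}}{T-1},\quad 1\le k<T. \tag{4.3}$$

Comparing (2.3) with (2.1) gives $\nu(\alpha)\le U_p(B)/(T-1)$. □

### 4.2 An explicit choice for $\ell_p$ norms

If $\Phi\ge0$ satisfies (1.3), then the functions

$$h_k=\frac{\Phi}{T-1}+s_kQ \tag{4.4}$$

are convex and satisfy (3.1) for the weights (4.3). For $Z=\ell_p^m$, such a function $\Phi$ can be written down. Let $c=p^*-1$. Burkholder's function of two real variables is

$$W(a,w)=p(1-1/p^*)^{p-1}\,(|w|-c|a|)\,(|a|+|w|)^{p-1}.$$

It satisfies $W(a,w)\ge|w|^p-c^p|a|^p$, and $a\mapsto W(a,w-sa)$ is concave whenever $|s|\le1$; see [4]. Define

$$f(a,l)=\sup_{w\in\Re}\Big\{lw-\frac{W(a,w)}{pc^{p-1}}\Big\},\qquad\Phi(y,\lambda)=\sum_{i=1}^mf((By)_i,\lambda_i). \tag{4.5}$$

**Proposition 4.1** *Let $Z=\ell_p^m$ and $\|B\|_{Y\to Z}\le1$. The function (4.5) satisfies (1.3) and $0\le\Phi\le(p^*-1)N$.*

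**Proof.** Taking $w=0$ gives $f\ge0$. The lower bound on $W$ gives $f(a,l)\le c(|a|^p/p+|l|^q/q)$. For $|s|\le1$,

$$f(a,l)+sla=\sup_w\Big\{lw-\frac{W(a,w-sa)}{pc^{p-1}}\Big\}$$

is a supremum of convex functions of $(a,l)$. It remains to sum over the coordinates. □

As in Theorem 4.1, the choice (4.4)–(4.5) leads to the error bound $(p^*-1)/(T-1)+\varepsilon$ in every dimension. For $p=2$ we have $f(a,l)=(a^2+l^2)/2$. For other $p$, the function $f$ couples the two variables. The next result shows that this is necessary.

**Proposition 4.2** *Let $B$ be the identity on $\ell_p^n$. Suppose that $\Phi(y,\lambda)=\Phi_1(y)+\Phi_2(\lambda)$ satisfies (1.3), and that $0\le\Phi\le C$ on the product of the unit balls. Then $C\ge\frac14n^{|1/2-1/p|}$.*

**Proof.** By symmetry, we may assume $p\ge2$. Write $\Delta h(z;d)=\frac12h(z+d)+\frac12h(z-d)-h(z)$, and let $e_i$ be the coordinate vectors.

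The $n$-step random walk from $0$ with increments $\pm n^{-1/p}e_i$, $i=1,\dots,n$, stays in the unit ball of $\ell_p^n$. Hence $\Delta\Phi_1(y;n^{-1/p}e_i)\le C/n$ for some $y$ and $i$.

Let $l=\lceil\sqrt n\rceil$. The random walk from $0$ with increments $\pm e_i/l$ reaches $\pm e_i$ in expected time $l^2$. Hence $\Delta\Phi_2(\lambda;e_i/l)\le C/l^2\le C/n$ for some $\lambda$.

Convexity of $\Phi-Q$ now gives $n^{-1/p}/l\le2C/n$. Since $l\le2\sqrt n$, the assertion follows. □

## 5 A matching lower bound

We now show that $\tau_T(B)$ cannot be improved uniformly over the matrices $B_M$. It is enough to take $A=-I$ and $b=0$.

### 5.1 The class of methods

A *call* to block $i\in\{1,2\}$ is of one of two kinds. In both, the method supplies an arbitrary real-valued convex function $\varphi$.

* An *ordinary call* returns a minimizer $w$ of $\theta_i+\varphi$, the value $\theta_i(w)$, and a vector $a\in\partial\theta_i(w)$ with $-a\in\partial\varphi(w)$. If no minimizer exists, the method fails.
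* A *primal-dual call* with tolerance $\delta>0$ concerns the function $F(w,\mu)=\theta_i(w)+\theta_i^*(\mu)+\varphi(w,\mu)$. It returns a pair with $F(w,\mu)\le\max\{\inf F+\delta,-1/\delta\}$, together with $\theta_i(w)$ and $\theta_i^*(\mu)$.

A *method* is a deterministic rule, defined on all histories, that works for $T$ rounds and then outputs a point $\bar u$. It makes at most $J$ adaptive calls per round, to block 1 in odd rounds and to block 2 in even rounds. It knows the matrix and the norms, and its other computations are unrestricted. In particular, no linear-span assumption is made. The class includes exact, linearized, indefinite proximal and symmetric versions of the ADMM, with any adaptive parameters, extrapolation or averaging.

Let $\mathcal E_{T,J}(B)$ be the infimum, over all methods, of the worst value of $\operatorname{Err}(\bar u)$. The worst case is taken over all problems $\min\{\theta(u)\mid x=By\}$ satisfying (1.4) and all admissible answers to the calls.

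### 5.2 The exact minimax error

We need two lemmas. Let $\sigma_C$ denote the support function of a set $C$.

**Lemma 5.1** *Let $\theta_i$ be the indicator function of a nonempty compact convex set $C$. Every call has an admissible answer and at most two associated vectors $a$ with the following property. The answer remains admissible when $C$ is replaced by any compact convex set $C'\supset C$ with $\sigma_{C'}(a)=\sigma_C(a)$ for these vectors.*

**Proof.** For an ordinary call, use the returned vector $a$. Since $a^Tw=\sigma_C(a)=\sigma_{C'}(a)$, it is also normal to $C'$ at $w$.

For a primal-dual call, choose an admissible pair $(w,\mu)$ and take $\mu$ as the first vector. Then $F(w,\mu)$ and the returned values do not change. If $\inf F=-\infty$, nothing more is needed.

Otherwise, the convex function $G(w')=\inf_{\mu'}\{\sigma_C(\mu')+\varphi(w',\mu')\}$ never takes the value $+\infty$ and is finite on $C$. It is therefore finite everywhere. Let $w_0$ minimize $G$ over $C$. As the second vector, take a normal $a$ to $C$ at $w_0$ with $-a\in\partial G(w_0)$. Then $w_0$ also minimizes $G$ over $C'$. Because $\sigma_{C'}\ge\sigma_C$, replacing $C$ by $C'$ cannot decrease $\inf F$. Hence the answer remains admissible. □

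**Lemma 5.2** *Let $d_1,\dots,d_M$ be independent random vectors with mean zero and norm at most $K$. For fixed vectors $a_1,\dots,a_M$ and $\eta>0$,*

$$\mathbb P\Big\{\Big|M^{-1/p}\sum_ia_i^Td_i\Big|>\eta\Big(\sum_i\|a_i\|_*^q\Big)^{1/q}\Big\}\le K^2\eta^{-2}M^{-\min\{1,2/p\}}.$$

**Proof.** The variance of the normalized sum is at most $K^2M^{-2/p}\sum_i\|a_i\|_*^2$. Moreover,

$$\sum_i\|a_i\|_*^2\le M^{\max\{0,1-2/q\}}\Big(\sum_i\|a_i\|_*^q\Big)^{2/q}.$$

Chebyshev's inequality completes the proof. □

**Theorem 5.1** *For all $T\ge2$ and $J\ge1$,*

$$\sup_M\mathcal E_{T,J}(B_M)=\lim_{M\to\infty}\mathcal E_{T,J}(B_M)=\tau_T(B).$$

*The lower bound already holds when $\theta_1$ and $\theta_2$ are indicator functions of compact convex sets.*

**Proof.** By Lemma 3.1, each round of (3.2) is realized by one primal-dual call with a sufficiently small tolerance. Theorem 4.1 and (2.5) thus give $\mathcal E_{T,J}(B_M)\le\tau_T(B)$ for all $M$.

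For the lower bound, we construct two sets that reveal one step of a martingale per round.

*Step 1: the instance.* Fix $\varepsilon>0$. By (2.7) and a slight rescaling, there is a martingale $(y_k,\lambda_k)_{k=1}^T$ with $\mathbb E\|y_T\|^p<1$, $\mathbb E\|\lambda_T\|_*^q<1$ and

$$\min_{k\text{ even}}m_k-\max_{k\text{ odd}}m_k>\tau_T(B)-\varepsilon. \tag{5.1}$$

Append the step $y_{T+1}=y_T+\chi z$, where $\chi$ is an independent random sign. Choose $z$ with $Bz\neq0$ and so small that $\mathbb E\|y_{T+1}\|^p<1$. Fix $g\in\Re^m$ with $g^TBz=1$.

Take $M$ independent copies of this process, indexed by $i$, and define

$$\mathbf y_k=M^{-1/p}(y_k^{(i)})_{i\le M},\quad\mathbf x_k=B_M\mathbf y_k,\quad\boldsymbol\lambda=M^{-1/q}(\lambda_T^{(i)})_{i\le M},\quad\mathbf g=M^{-1/q}(\chi^{(i)}g)_{i\le M}.$$

Let $\mathcal F_k$ be the history of all copies up to time $k$. Note that

$$\|\mathbf g\|_*=\|g\|_*,\qquad\mathbf g^T(\mathbf x_{T+1}-\mathbf x_T)=1. \tag{5.2}$$

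Fix $\eta\in(0,1]$ and put $r_k=(T+1-k)\eta$. For $k\le T$, let $K_k$ be the closed ball of radius $r_k$ centered at $\mathbf x_k$ if $k$ is odd, and at $\mathbf y_k$ if $k$ is even. Set

$$C_k=\operatorname{conv}(K_k\cup K_{k-2}\cup\cdots).$$

Let $C_{\rm odd}$ and $C_{\rm even}$ be the last of these sets of each parity. We take $\theta_1$ and $\theta_2$ to be the indicator functions of

$$\mathcal X=\operatorname{conv}(C_{\rm odd}\cup\{\mathbf x_{T+1}\}),\qquad\mathcal Y=\operatorname{conv}(C_{\rm even}\cup\{\mathbf y_{T+1}\}). \tag{5.3}$$

Then $(\mathbf x_{T+1},\mathbf y_{T+1},0)$ is a saddle point, with optimal value $0$. The sets $\mathcal X$ and $\mathcal Y$ are bounded independently of $M$ and $\eta$. The constants implied by $O(\eta)$ below are also independent of $M$ and $\eta$.

*Step 2: a simulated run.* Fix a method. Answer its calls in round $k$ as if the function of the current block were the indicator of $C_k$. Select the answers and their associated vectors by a fixed rule, according to Lemma 5.1. The vectors of round $k$ are then $\mathcal F_k$-measurable, and the output $(\bar x,\bar y)$ is $\mathcal F_T$-measurable.

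Consider the following events.

1. For each vector $a$ of round $k$ and each $l$ with $k<l\le T+1$, we have $a^T(\mathbf x_l-\mathbf x_k)\le\eta\|a\|_*$ if $k$ is odd, and $a^T(\mathbf y_l-\mathbf y_k)\le\eta\|a\|_*$ if $k$ is even.
2. For each $w\in\{\bar x,B_M\bar y,\mathbf x_1,\dots,\mathbf x_T\}$, we have $|\mathbf g^Tw|\le\eta\|w\|$.
3. We have $\|\mathbf y_{T+1}\|\le1$, $\|\boldsymbol\lambda\|_*\le1$ and $|\boldsymbol\lambda^T\mathbf x_k-m_k|\le\eta$ for all $k\le T$.

Their probabilities tend to $1$ as $M\to\infty$, uniformly over methods. For the first event, apply Lemma 5.2 conditionally on $\mathcal F_k$ to each of at most $2JT^2$ inequalities. For the second, apply it conditionally on $\mathcal F_T$, with the roles of $p$ and $q$ exchanged. The third follows from the law of large numbers. For large $M$, we can therefore fix an outcome in all three events.

Since $r_l\le r_k-\eta$ for $l>k$, the first event shows that the later balls and the final point in (5.3) do not increase $\sigma_{C_k}(a)$ for any vector $a$ of round $k$. By Lemma 5.1, every simulated answer is admissible for the instance (5.3). By the third event, this instance satisfies (1.4).

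*Step 3: the error.* We may assume that $\bar x\in\mathcal X$ and $\bar y\in\mathcal Y$, since otherwise the error is infinite. Write

$$\bar x=(1-t)x'+t\,\mathbf x_{T+1},\qquad x'\in C_{\rm odd},\quad t\in[0,1].$$

The second event and (5.2) give $\mathbf g^T\bar x=O(\eta)$, $\mathbf g^Tx'=O(\eta)$ and $\mathbf g^T\mathbf x_{T+1}=1+O(\eta)$. Hence $t=O(\eta)$ and $\|\bar x-x'\|=O(\eta)$. The same argument with the functional $\mathbf g^TB_M$ gives $y'\in C_{\rm even}$ with $\|\bar y-y'\|=O(\eta)$.

The points $x'$ and $y'$ lie within $T\eta$ of convex combinations of the corresponding centers. The third event and (5.1) therefore yield

$$\begin{aligned}\operatorname{Err}(\bar u)=\|B_M\bar y-\bar x\|&\ge\boldsymbol\lambda^T(B_My'-x')-O(\eta)\\
&\ge\min_{k\text{ even}}m_k-\max_{k\text{ odd}}m_k-O(\eta)\ \ge\ \tau_T(B)-\varepsilon-O(\eta).\end{aligned}$$

Let $M\to\infty$, then $\eta\to0$, and finally $\varepsilon\to0$. □

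## 6 Convergence rate

It remains to find the behavior of $\tau_T(B)$ for large $T$.

**Theorem 6.1** *We have $\lim_{T\to\infty}T\,\tau_T(B)=U_p(B)$.*

**Proof.** In view of (4.2), only a lower bound is needed. Let $0<U<U_p(B)$. By (2.1) and duality, there is a normalized martingale $v_0,\dots,v_L$ with

$$\sum_{j=1}^L|\gamma_j|>U,\qquad\gamma_j=\mathbb EQ(v_j)-\mathbb EQ(v_{j-1}).$$

After deleting some times, we may assume that all $\gamma_j\ne0$. Put $a=U/(T+2L)$ and $n_j=\lfloor|\gamma_j|/(2a)\rfloor$. For large $T$, all $n_j$ are positive. Moreover, $2\sum_jn_j>T$.

We now slow the martingale down. Let $\chi$ be a random sign, and let $\zeta$ be uniform on a finite set whose size is divisible by all $n_j$. Both are independent of each other and of the martingale. Suppose that $j_1\le j_2\le\cdots$ are functions of $(\chi,\zeta)$ with values in $\{0,\dots,L\}$. If $(\chi,\zeta)$ is revealed at the start, then $(y_{j_k},\chi\lambda_{j_k})$ is a normalized martingale. Since $\mathbb E\chi=0$, its means are

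$$m_k=\mathbb E\Big[\chi\sum_{j\le j_k}\gamma_j\Big].$$

Start with $j_1\equiv0$, so that $m_1=0$. When the index is identically $j-1$, divide the range of $\zeta$ into $n_j$ equal parts. For each part in turn, make two moves.

* Raise the index to $j$ where $\zeta$ lies in this part and $\chi=\operatorname{sign}\gamma_j$. The mean becomes $|\gamma_j|/(2n_j)\ge a$.
* Do the same where $\chi=-\operatorname{sign}\gamma_j$. The mean returns to $0$.

After $2n_j$ moves the index is identically $j$, and we continue with $j+1$. This produces more than $T$ terms, with $m_k=0$ for odd $k$ and $m_k\ge a$ for even $k$. Applying (2.7) to the first $T$ terms gives $\tau_T(B)\ge U/(T+2L)$. Let $T\to\infty$ and then $U\to U_p(B)$. □

**Corollary 6.1** *Let $J\ge1$.*

(i) *If $I_M$ is the identity on $\ell_p^M$, then $\lim_{T\to\infty}T\sup_M\mathcal E_{T,J}(I_M)=p^*-1$.*

(ii) *For Euclidean norms and $p=2$, we have $\sup_M\mathcal E_{T,J}(B_M)=\|B\|/(T-1)$ for every $T\ge2$.*

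**Proof.** Part (i) combines Theorems 5.1 and 6.1 with (2.2). For (ii), orthogonality of martingale differences gives $\nu(\alpha)=\|B\|\max_k|s_k|$. Also,

$$2=\sum_{k=1}^T|s_k-s_{k-1}|\le2(T-1)\max_k|s_k|,$$

with equality for the weights (4.3). □

## 7 A prediction-correction scheme with ordinary subproblems

The subproblems of (3.2) contain the conjugates of the objective functions. We now show that ordinary subproblems also give the rate $O(1/t)$, with a constant proportional to

$$\kappa=U_p(B)\min\{U_p(Y),U_p(Z)\}. \tag{7.1}$$

### 7.1 The scheme

Let $\Psi\ge0$ be real-valued, convex and superlinear. For $\xi\in\partial\Psi(v)$, write $D_{v,\xi}(v')=\Psi(v')-\Psi(v)-\xi^T(v'-v)$. We require that

$$|(\lambda''-\lambda)^TB(y'-y)|\le D_{v,\xi}(v')+D_{v,\xi}(v''),\qquad\forall v,v',v'',\ \ \forall\xi\in\partial\Psi(v). \tag{7.2}$$

This condition is related to area convexity [22] and relative Lipschitzness [7].

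Start from $\xi^0=0$. Given $\xi^k$, choose $v^k=(y^k,\lambda^k)\in\partial\Psi^*(\xi^k)$ and set

$$D_k=D_{v^k,\xi^k},\qquad\varphi_k(y)=\min_\lambda D_k(y,\lambda),\qquad\psi_k(\lambda)=\min_yD_k(y,\lambda).$$

These functions are real-valued, convex and superlinear. The prediction step is

$$\begin{cases}\tilde x^k\in\arg\min_x\{\theta_1(x)+\psi_k^*(b-Ax-By^k)\},\\
\tilde y^k\in\arg\min_y\{\theta_2(y)-(\lambda^k)^TBy+\varphi_k(y)\}.\end{cases} \tag{7.3a}$$

The second subproblem always has a solution. We assume that the first does too, which is automatic when $A$ has full column rank. The optimality conditions provide vectors $\tilde\lambda^k$ and $\tilde\mu^k$ with

$$\begin{aligned}A^T\tilde\lambda^k&\in\partial\theta_1(\tilde x^k),&\qquad b-A\tilde x^k-By^k&\in\partial\psi_k(\tilde\lambda^k),\\ \tilde\mu^k&\in\partial\theta_2(\tilde y^k),& B^T\lambda^k-\tilde\mu^k&\in\partial\varphi_k(\tilde y^k).\end{aligned} \tag{7.3b}$$

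The correction step is

$$\xi^{k+1}=\xi^k-\tfrac14g^k,\qquad g^k=(\tilde\mu^k-B^T\tilde\lambda^k,\ A\tilde x^k+B\tilde y^k-b). \tag{7.3c}$$

For $\Psi=\frac r2\|y\|_2^2+\frac1{2\beta}\|\lambda\|_2^2$, condition (7.2) is again $r\ge\beta\|B^TB\|$. In that case (7.3a) consists of the $x$-subproblem of (1.2) and one evaluation of the proximity operator of $\theta_2$.

**Lemma 7.1** *Assume (7.2), and let $\bar u_t=(\bar x_t,\bar y_t)$ be the average of $\tilde u^0,\dots,\tilde u^{t-1}$. For every $u$ with $Ax+By=b$ and every $\lambda$,*

$$\theta(\bar u_t)-\theta(u)-\lambda^T(A\bar x_t+B\bar y_t-b)\le\frac{4\Psi(y,\lambda)}t .$$

**Proof.** Put $\tilde v^k=(\tilde y^k,\tilde\lambda^k)$. The inclusions on the left of (7.3b) and the feasibility of $u$ give

$$\theta(\tilde u^k)-\theta(u)-\lambda^T(A\tilde x^k+B\tilde y^k-b)\le(g^k)^T(\tilde v^k-v). \tag{7.4}$$

Let $P(v')=\varphi_k(y')+\psi_k(\lambda')$, so that $P\le2D_k$. The inclusions on the right of (7.3b) define a vector $\zeta\in\partial P(\tilde v^k)$. For every $v'$, direct expansion gives

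$$(g^k)^T(\tilde v^k-v')=\zeta^T(v'-\tilde v^k)+(\tilde\lambda^k-\lambda^k)^TB(y'-y^k)-(\lambda'-\lambda^k)^TB(\tilde y^k-y^k).$$

The first term is at most $P(v')-P(\tilde v^k)$. Minimizing the right-hand side of (7.2) over the unused components shows that the other two terms sum to at most $P(v')+P(\tilde v^k)$. Therefore

$$(g^k)^T(\tilde v^k-v')\le4D_k(v'). \tag{7.5}$$

By (7.3c) and the definition of $D_k$,

$$(g^k)^T(v^{k+1}-v)=4\big(D_k(v)-D_{k+1}(v)-D_k(v^{k+1})\big).$$

Adding (7.5) with $v'=v^{k+1}$, we see that the right-hand side of (7.4) is at most $4(D_k(v)-D_{k+1}(v))$. Now sum over $k$ and use convexity of $\theta$, together with $D_0(v)\le\Psi(v)$. □

### 7.2 Existence of the regularization

The following decoupling inequality goes back to Hitczenko and McConnell; see [13, 17]. We include the standard argument in order to identify the constant.

**Lemma 7.2** *Let $y_0,\dots,y_L$ be a martingale with differences $d_k$. Let $(e_k)$ be adapted to the same filtration, and suppose that $e_k$ and $d_k$ have the same conditional law given the past. Then $\|\sum_kBe_k\|_{L_p}\le\kappa\|y_L\|_{L_p}$.*

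**Proof.** Given the whole original process, draw $d_1',\dots,d_L'$ independently, each from the corresponding conditional law. Given the enlarged past, $d_k$ and $d_k'$ are independent and identically distributed. Hence

$$\tfrac12(d_1+d_1'),\ \tfrac12(d_1-d_1'),\ \tfrac12(d_2+d_2'),\ \tfrac12(d_2-d_2'),\ \dots$$

is a martingale difference sequence. Its sum is $\sum d_k$, and its sum with alternating signs is $\sum d_k'$. In the same way, $\sum e_k$ is a transform by signs of a martingale with sum $\sum d_k'$. Two applications of (2.1) give

$$\Big\|\sum Be_k\Big\|_{L_p}\le U_p(B)\Big\|\sum d_k'\Big\|_{L_p}\le U_p(B)U_p(Y)\|y_L\|_{L_p}.$$

Passing through $\sum Bd_k'$ instead gives the constant $U_p(Z)U_p(B)$. □

**Theorem 7.1** *There is a real-valued, convex and superlinear function $\Psi$ that satisfies (7.2) and $0\le\Psi\le\frac94\kappa N$. With this choice, the scheme (7.3) satisfies*

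$$\operatorname{Err}(\bar u_t)\le9\kappa/t,\qquad\forall t\ge1,$$

*whenever its $x$-subproblems are solvable and (1.1) has a saddle point with $\|y^*\|\le1$.*

**Proof.** For a finitely supported law $\pi$ with mean zero, let $G(\pi)$ be the maximum of $\mathbb E\,\lambda^TB\hat y$ over all couplings of two vectors $(y,\lambda)$ and $(\hat y,\hat\lambda)$ with law $\pi$. The independent coupling shows that $G(\pi)\ge0$. Define

$$\Psi_+(v)=\inf\ \mathbb E\Big[\kappa N(v_L)-\sum_{k=1}^LG(\pi_k)\Big].$$

The infimum is over all $L$ and all martingales with $v_0=v$, and $\pi_k$ is the conditional law of $v_k-v_{k-1}$ given the past. The constant martingale gives $\Psi_+\le\kappa N$.

For any such martingale, realize an optimal coupling at each step by means of additional independent randomness. This gives a sequence $(e_k)$ as in Lemma 7.2 for which

$$\mathbb E\sum_kG(\pi_k)=\sum_k\mathbb E(\lambda_k-\lambda_{k-1})^TBe_k=\mathbb E\,\lambda_L^T\sum_kBe_k\le\kappa\,\mathbb EN(v_L).$$

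Hence $\Psi_+\ge0$. If $d$ has law $\pi$, following the step $d$ by nearly optimal martingales gives

$$\mathbb E\Psi_+(v+d)-\Psi_+(v)\ge G(\pi). \tag{7.6}$$

In particular, $\Psi_+$ is convex.

Suppose that $\Psi_+$ is differentiable at $v$, and let $D^+$ be its Bregman distance based at $v$. Put $d'=v'-v$, $d''=v''-v$ and $w=-s(d'+d'')/(1-2s)$, where $0<s<1/3$. Let $\pi$ give the masses $s,s,1-2s$ to $d',d'',w$. As $s\to0$, the left-hand side of (7.6) is

$$s\big(D^+(v')+D^+(v'')\big)+o(s).$$

Consider the coupling that gives mass $s$ to each of $(d'',d')$, $(d',w)$ and $(w,d'')$, and mass $1-3s$ to $(w,w)$. It shows that $G(\pi)\ge s(\lambda''-\lambda)^TB(y'-y)-O(s^2)$. Dividing by $s$ and letting $s\to0$, we obtain

$$(\lambda''-\lambda)^TB(y'-y)\le D^+(v')+D^+(v'').$$

Every subgradient of a real-valued convex function is a convex combination of limits of gradients [21, Theorem 25.6]. The last inequality thus holds at every $v$ and for every subgradient.

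The function $\Psi_+(y,-\lambda)$ satisfies the same inequality with the opposite sign on the left. Bregman distances are nonnegative and additive in the generating function. Consequently,

$$\Psi(y,\lambda)=\Psi_+(y,\lambda)+\Psi_+(y,-\lambda)+\tfrac\kappa4N(y,\lambda)$$

has all the required properties. The error bound follows from Lemma 7.1 by taking $u=u^*$ and maximizing over $\|\lambda\|_*\le1$. □

### 7.3 A characterization of UMD spaces

**Theorem 7.2** *Let $X$ be a real Banach space and $1<p<\infty$. Consider the problems $\min\{\theta_1(x)+\theta_2(y)\mid x=y\}$ on $\ell_p^M(E)$ that satisfy (1.4), where $M\ge1$ and $E$ ranges over the nonzero finite-dimensional subspaces of $X$. The following statements are equivalent.*

(a) *$X$ is a UMD space.*

(b) *There is a constant $C$ such that, for all $E$ and $M$, a scheme of the form (7.3) has error at most $C/t$ on all these problems, for all $t\ge1$.*

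(c) *There are constants $C$ and $J$ such that, for all $E$, $M$ and $T\ge2$, some method with $T$ rounds and at most $J$ calls per round has error at most $C/T$ on all these problems.*

**Proof.** If (a) holds, then (2.5) gives $\kappa\le U_p(X)^2$, and (b) follows from Theorem 7.1. An iteration of (7.3) consists of one ordinary call to each block, so (b) implies (c).

If (c) holds, Theorem 5.1 gives $\tau_T(I_E)\le C/T$ for the identity $I_E$ on $E$. Theorem 6.1 then gives $U_p(E)\le C$. Every martingale on a finite probability space takes its values in some such $E$, so $U_p(X)\le C$. □

Pisier [20] constructed a superreflexive space that is not UMD. Such a space has an equivalent norm that is both uniformly convex and uniformly smooth. By Theorem 7.2, no choice of proximal terms yields the uniform rate (c) in this norm.

## 8 Conclusions

The step size condition of the linearized ADMM is the quadratic case of a more general requirement: the regularization has to dominate the indefinite form $\lambda^TBy$ with alternating signs. The least cost of doing so is the norm of a martingale transform. We have shown that this cost is exactly the minimax error of deterministic alternating methods, for every number of rounds, in the worst case over $\ell_p$-sums of copies of $B$. In this sense, the UMD constant takes the place of the spectral norm outside Euclidean spaces.

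Our bounds concern averaged outputs, and we have not studied convergence of the individual iterates. It also remains open whether the sharp constant $U_p(B)$ can be attained with one ordinary subproblem per round, and for which norms beyond $\ell_p$ the optimal regularization can be evaluated efficiently.
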